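\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\loss}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{\bf Entry subsampling for Gibbs updates at a cost additive in $n$ and $p$ in Bayesian sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a shrinkage prior, each iteration of the Gibbs sampler for regression draws from a Gaussian distribution determined by the $n\times p$ design matrix. The conjugate gradient sampler of Nishimura and Suchard does this with about $s$ multiplications by the design, at a cost $O(nps)$, where $s$ is the effective number of unshrunk coefficients. We show that not even one full multiplication is needed. After one pass over an arbitrary design, made once for the whole chain, each draw can be generated to total variation error $\eps$ from $\Ot((n+p+E)s)$ entries and with $\Ot((n+p+E)s+s^3)$ exact arithmetic operations, with high probability. Here $E$ is the penalized residual sum of squares of the starting vector, and $\Ot$ hides powers of $\log\{(n+p+E)/\eps\}$. No condition number enters.

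Among algorithms that know the magnitudes of the entries but must look up their signs, this number of entries, capped at $np$, is worst-case optimal up to logarithms when $E\ge n$ and $s$ lies between a constant and $\min(n,p)$. In the same model, approximating the mean of the distribution takes order $np$ entries.

Our method also carries out the P\'olya-Gamma update of logistic regression. Suppose that the columns are normalized, the true model has $s_0$ nonzero coefficients of size at most $np$, and the prior is a horseshoe whose global scale is exponential with mean $1/(p\sqrt n)$. An iteration of the stationary Gibbs sampler then costs $\Ot((n+p)s_0+s_0^3)$ with high probability. Our results concern the cost of an iteration and not the mixing time.
\end{abstract}

\noindent{\it Keywords:} Bernoulli factory, Gaussian sampling, Markov chain Monte Carlo, query complexity, shrinkage prior, sublinear algorithm

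\section{Introduction}

Sparse regression relates outcomes $y_1,\dots,y_n$ to feature vectors $x_1,\dots,x_n\in\mathbb{R}^p$, the rows of a design matrix $X$, on the premise that few of the coefficients $\beta_j$ matter. A standard Bayesian formulation uses the global-local prior
\[
\beta_j\mid\tau,\lambda_j\sim\N(0,\tau^2\lambda_j^2),
\]
with further priors on the scales $\tau$ and $\lambda_j$. The horseshoe (Carvalho et al., 2010), for example, takes the $\lambda_j$ to be half-Cauchy.

The posterior is usually explored by Gibbs sampling. For logistic regression, the sampler introduces P\'olya-Gamma variables $\omega_i\sim\PG(1,x_i^\top\beta)$ (Polson et al., 2013). Given $\omega,\tau,\lambda$, the rescaled coefficients $\theta_j=\beta_j/(\tau\lambda_j)$ have the distribution
\begin{equation}\label{eq:target}
\theta\sim\N(\mu,\Phi^{-1})\quad\text{for}\quad \Phi=I+A^\top A,\quad \mu=\Phi^{-1}A^\top r,
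\end{equation}
where, with $\Omega=\mathrm{diag}(\omega)$ and $\Lambda=\mathrm{diag}(\lambda)$,
\begin{equation}\label{eq:A}
A=\tau\,\Omega^{1/2}X\Lambda,\qquad r_i=(y_i-1/2)/\sqrt{\omega_i}.
\end{equation}
Linear regression with unit noise variance corresponds to $\Omega=I$ and $r=y$. Since $A$ changes at every iteration, drawing from \eqref{eq:target} dominates the computation when both $n$ and $p$ are large.

Direct methods cost $O(np^2+p^3)$, or $O(n^2p)$ for $n\le p$ (Bhattacharya et al., 2016). Nishimura and Suchard (2023) instead solve a randomly perturbed linear system by the conjugate gradient (CG) method, preconditioned by the prior. They argue that this costs about $O(nps)$, where $s$ counts the scales $\tau\lambda_j$ that are not close to zero. Pandolfi et al.\ (2024) analyze the same sampler for crossed random effects. Replacing CG with the randomized solver of Derezi\'nski et al.\ (2024, Theorem 3.1) reduces the cost to $\mathrm{nnz}(X)+s^3$ up to logarithms, where $\mathrm{nnz}(X)$ is the number of nonzero entries. This is the best bound we know for general designs, apart from gains due to fast matrix multiplication.

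All of these methods multiply a vector by $X$ at every iteration, which costs $np$ for a dense design. The same term appears in the cost of the approximate samplers of Johndrow et al.\ (2020) and Narisetty et al.\ (2019), and in that of the spike-and-slab sampler of Biswas et al.\ (2022). It looks unavoidable. A continuous shrinkage prior sets no coefficient to zero, so every entry of $X$ affects \eqref{eq:target}. Complexity theory for Gaussian sampling has likewise taken the matrix-vector product as its unit of cost (Chewi et al., 2023; Zhou and Suzuki, 2026).

In this article we remove the $np$ term. Started from a vector whose penalized residual sum of squares is $O(n+p)$, our sampler draws from \eqref{eq:target} to total variation error $\eps$ in
\[
\{(n+p)s+s^3\}\cdot\mathrm{polylog}\{(n+p)/\eps\}
\]
operations, after a one-time pass over $X$ (Theorem~\ref{thm:main}). No assumption on $X$ is needed. For a dense design with $n=p$ and $s$ polylogarithmic, the cost falls from order $n^2$ to nearly $n$. Because the dependence on $\eps$ is logarithmic, an entire run can be made indistinguishable from a run of the exact Gibbs sampler.

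The saving comes from the randomness that a sampler has to inject in any case. Computing $Av$ is expensive, but we show that drawing from $\N(Av,\sigma^2I)$ is cheap. We then redistribute the random perturbation of the CG sampler over the steps of an iterative solver, so that every product with $A$ or $A^\top$ occurs with its own independent Gaussian noise.

Section~\ref{sec:sampler} develops the sampler. Section~\ref{sec:lower} gives a matching lower bound on the number of entries read, for algorithms that know only the magnitudes of the entries in advance. It also shows that such algorithms need order $np$ entries to approximate the mean $\mu$. Section~\ref{sec:logistic} treats the full Gibbs sampler for logistic regression and, for a horseshoe prior with a small global scale, bounds its cost at stationarity in terms of the true sparsity. All proofs are in the appendices.

\section{Entry-subsampling sampler}\label{sec:sampler}

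\subsection{Access to design matrix and measure of sparsity}\label{sec:access}

We count exact arithmetic operations, and charge unit cost for a draw from a univariate distribution with known parameters. The letters $C$ and $c$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm.

An \emph{envelope} of $A$ is a matrix $Z$ with $Z_{ij}\ge A_{ij}^2$ and known column sums $z_j=\sum_iZ_{ij}$. An \emph{access} either looks up a pair $(A_{ij},Z_{ij})$ or, for a given $j$, draws an index $i$ with probability $Z_{ij}/z_j$. This is a form of length-squared sampling (Frieze et al., 2004). For the matrix \eqref{eq:A} we take
\begin{equation}\label{eq:envelope}
Z_{ij}=\omega_{\max}\,\tau^2\lambda_j^2x_{ij}^2,\qquad \omega_{\max}=\max_i\omega_i .
\end{equation}
The probabilities $Z_{ij}/z_j$ depend only on $X$. One pass over $X$ therefore builds alias tables that give unit-cost accesses throughout the Gibbs run, and updating the $z_j$ takes $O(n+p)$ operations. If $|x_{ij}|\le1$, we may instead replace $x_{ij}^2$ by $1$ in \eqref{eq:envelope} and omit the pass.

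We measure sparsity by
\begin{equation}\label{eq:s}
s=1+\sum_{j=1}^p\min(1,z_j).
\end{equation}
A coefficient with a large prior scale contributes one to this sum, and a strongly shrunk coefficient contributes almost nothing. Thus \eqref{eq:s} is a precise version of the count used by Nishimura and Suchard (2023). It is also closely related to the effective number of nonzero coefficients of Piironen and Vehtari (2017).

We call column $j$ \emph{heavy} if $z_j>1$ and \emph{light} otherwise. There are fewer than $s$ heavy columns, and we read them in full. The light columns form a matrix with squared Frobenius norm at most $s$, and we subsample them. They cannot simply be dropped, since that can move the target by a total variation distance close to one.

\subsection{Generating noisy product without computing it}

Our first ingredient simulates a noisy observation of a matrix-vector product.

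\begin{proposition}\label{prop:noisy}
Let $v\in\mathbb{R}^p$, $\sigma>0$ and $\eps\in(0,1/2)$. One can draw from a distribution within total variation distance $\eps$ of $\N(Av,\sigma^2I_n)$. With probability at least $1-\eps$, the number of accesses and operations is at most
\[
\big(n+p+\|v\|^2/\sigma^2\big)\,s\cdot\mathrm{polylog}\{(n+p)/\eps\}.
\]
The same holds for $\N(A^\top v,\sigma^2I_p)$ with $v\in\mathbb{R}^n$. With $\sigma=1$, it also holds for the product of the distributions $\PG(1,(Av)_i)$, $i=1,\dots,n$.
\end{proposition}

The method first estimates each coordinate of $Av$ from a Poisson subsample of its row. Adding Gaussian noise to such an estimate would leave an error that decays only polynomially in the subsample size. We remove this error by a rejection step, applied separately to each coordinate. That step uses the Poisson estimator of an exponential (Beskos et al., 2006), and is a one-dimensional case of the first-order rejection sampling of Chen et al.\ (2026a).

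Chen et al.\ (2026b) use the same device to obtain high-accuracy log-concave samplers from stochastic gradients, and point out that optimization admits no such guarantee; see Chen et al.\ (2026c) for a related correction. Their bound for smooth, strongly log-concave targets grows with the condition number, with $\sqrt p$, and with the squared norm of the gradient noise. Our budget allows only logarithmically many products, each with noise of nearly unit size in every coordinate. We therefore need a different outer algorithm.

\subsection{Generating Gaussian vector from correlated right-hand sides}

The CG sampler rests on the perturbation identity (Papandreou and Yuille, 2010; Nishimura and Suchard, 2023): if $\eta$ and $\delta$ are independent standard Gaussian vectors, then the solution of
\[
\Phi\theta=A^\top(r+\eta)+\delta
\]
has the distribution \eqref{eq:target}. At a trial vector $\theta$, the residual of this system is
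\[
A^\top(r-A\theta+\eta)+\delta-\theta .
\]
Gaussian noise is added here to the product with $A$ and to the product with $A^\top$, just as Proposition~\ref{prop:noisy} requires. There is an obstacle, however. An iterative solver reuses the same $\eta$ and $\delta$ at every step, whereas Proposition~\ref{prop:noisy} generates fresh noise at each call and does not reveal it.

We therefore let the perturbation vary with the step. Given an approximate inverse $W$ of $\Phi$ and a starting vector $\theta_K$, consider the iteration, indexed backward,
\begin{equation}\label{eq:iteration}
\theta_k=\theta_{k+1}+W\{A^\top(r+\eta_k)+\delta_k-\Phi\theta_{k+1}\},\qquad k=K-1,\dots,0.
\end{equation}
Here $(\eta_k)$ and $(\delta_k)$ are independent centered Gaussian sequences with
\[
\mathrm{Cov}(\eta_k,\eta_l)=Q_{kl}I_n,\qquad \mathrm{Cov}(\delta_k,\delta_l)=Q_{kl}I_p .
\]
A constant perturbation corresponds to $Q_{kl}=1$ for all $k,l$. This matrix is singular, so it leaves no room for fresh noise. The key observation is that the law of $\theta_0$ depends on $Q$ only through its antidiagonal sums $\sum_{k+l=m}Q_{kl}$. We can make these sums equal to $m+1$, as they are for a constant perturbation of infinite length, with the positive definite matrix
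\begin{equation}\label{eq:Q}
Q_{kk}=2k+1,\qquad Q_{k,k+1}=Q_{k+1,k}=k+1,\qquad Q_{kl}=0\ \text{ for }|k-l|>1,
\end{equation}
where $0\le k,l<K$. This is the Jacobi matrix of the Laguerre polynomials.

Denote the penalized residual sum of squares by
\begin{equation}\label{eq:loss}
\loss(\theta)=\|r-A\theta\|^2+\|\theta\|^2=\loss(\mu)+\|\theta-\mu\|_\Phi^2,\quad\text{where }\|v\|_\Phi^2=v^\top\Phi v.
\end{equation}

\begin{proposition}\label{prop:iteration}
Let $K\ge3$. The matrix \eqref{eq:Q} satisfies $Q\succeq K^{-1}I$. If $W$ is symmetric and
\begin{equation}\label{eq:W}
\tfrac12\Phi^{-1}\preceq W\preceq\tfrac32\Phi^{-1},
\end{equation}
then the output $\theta_0$ of \eqref{eq:iteration} is within total variation distance $2^{-K}\{\loss(\theta_K)^{1/2}+2p^{1/2}\}$ of \eqref{eq:target}.
\end{proposition}

Logarithmically many steps therefore suffice, and each perturbation contains an independent component of variance $1/K$ that Proposition~\ref{prop:noisy} can supply. Two earlier ideas are related. Leimkuhler and Matthews (2013) correlate the noise of successive Langevin steps, which removes the discretization bias for Gaussian targets. Chen et al.\ (2014) reduce the injected noise to compensate, approximately, for the noise of a stochastic gradient.

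\subsection{Preconditioning from subsample of entries}

The parametrization \eqref{eq:target} already incorporates the prior preconditioner. The remaining large eigenvalues of $\Phi$ must be handled by $W$.

\begin{proposition}\label{prop:precond}
Let $\eps\in(0,1/2)$. With probability at least $1-\eps$, one can construct a symmetric linear operator $W$ satisfying \eqref{eq:W} from $\Ot((n+p)s)$ accesses and $\Ot((n+p)s+s^3)$ operations. Each application of $W$ takes $\Ot((n+p)s)$ operations and no accesses. At the same cost as an application, one can compute a number in $[\loss(\theta),4\loss(\theta)]$ for any given $\theta$. Here $\Ot$ hides powers of $\log\{(n+p)/\eps\}$.
\end{proposition}

The construction combines known tools: entrywise sparsification (Achlioptas and McSherry, 2007), column sampling with ridge regularization (Cohen et al., 2017), and sketch-based preconditioning (Rokhlin and Tygert, 2008). We nest them in the manner of Derezi\'nski et al.\ (2024). The subsampled matrices need only constant accuracy, because they govern the speed of \eqref{eq:iteration} and not its limit.

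\subsection{Computational complexity of entry-subsampling sampler}

Given a starting vector $\theta_{\rm init}$ and a tolerance $\eps$, the complete sampler is as follows.
\begin{enumerate}
\item By Proposition~\ref{prop:precond} with tolerance $\eps/4$, construct $W$ and an estimate $\widehat E$ of $\loss(\theta_{\rm init})$. Set $K=\lceil\log_2\{4(\widehat E^{1/2}+2p^{1/2})/\eps\}\rceil$ and $\theta_K=\theta_{\rm init}$.
\item Draw independent centered Gaussian sequences $(\eta_k')_{k<K}$ and $(\delta_k')_{k<K}$ with covariances $(Q-K^{-1}I)\otimes I_n$ and $(Q-K^{-1}I)\otimes I_p$.
\item For $k=K-1,\dots,0$, using Proposition~\ref{prop:noisy} with tolerance $\eps/(8K)$:
\begin{enumerate}
\item draw $u_k\sim\N(A\theta_{k+1},K^{-1}I_n)$ and set $w_k=r+\eta_k'-u_k$;
\item draw $g_k\sim\N(A^\top w_k,K^{-1}I_p)$;
\item set $\theta_k=\theta_{k+1}+W(g_k+\delta_k'-\theta_{k+1})$.
\end{enumerate}
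\item Return $\theta_0$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $A$ be any $n\times p$ matrix with an envelope, and define $s$ by \eqref{eq:s}. Let $r\in\mathbb{R}^n$, $\eps\in(0,1/2)$ and $E=\loss(\theta_{\rm init})$. The output of the sampler is within total variation distance $\eps$ of $\N(\mu,\Phi^{-1})$. With probability at least $1-\eps$, the sampler uses
\[
\Ot\big((n+p+E)s\big)\ \text{accesses}\quad\text{and}\quad\Ot\big((n+p+E)s+s^3\big)\ \text{operations},
\]
where $\Ot$ hides a fixed power of $\log\{(n+p+E)/\eps\}$.
\end{theorem}

See Appendix~\ref{app:sampler} for proofs of the results of this section. The choice $\theta_{\rm init}=0$ gives $E=\|r\|^2$, which is $O(n)$ for linear regression with a bounded signal-to-noise ratio. Within a Gibbs sampler we start from the current coefficients; see Section~\ref{sec:logistic}.

Sublinear algorithms based on entry sampling are well known in optimization (Clarkson et al., 2012; Gily\'en et al., 2022), but their cost is polynomial in the inverse accuracy. Subsampled Markov chains that preserve their target are also known (Cornish et al., 2019; Zhang and De Sa, 2019). They replace the transition kernel with a new one, whereas Theorem~\ref{thm:main} produces a fresh draw of all $p$ coefficients.

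\section{Optimality of sampler and cost of computing mean}\label{sec:lower}

For $0<t\le\min(n,p)$, a \emph{sign instance} is a problem \eqref{eq:target} with
\[
A=\gamma X,\qquad X\in\{-1,1\}^{n\times p},\qquad \gamma^2=t/(np).
\]
This is Bayesian linear regression with binary features and a common prior scale. The envelope $Z_{ij}=\gamma^2$ gives $s=1+t$ and carries no information on $X$. We allow any randomized algorithm that reads entries of $X$ adaptively, with unlimited computation in between.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,t_0>0$ with the following property. Let $t_0\le t\le\min(n,p)$ and $E\ge n$. Suppose that, on every sign instance with $\|r\|^2\le E$, the output of an algorithm is within total variation distance $1/2$ of \eqref{eq:target}. Then on some such instance the expected number of entries it reads is at least
\[
c\min\{np,\ (n+p+E)t\}.
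\]
\end{theorem}

Since $np$ reads always suffice, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case number of entries in this range, up to logarithms, jointly in $n$, $p$, $E$ and $s$. The mean of the same distribution is much more expensive.

\begin{theorem}\label{thm:mean}
There are absolute constants $c,t_0>0$ with the following property. Let $\min(n,p)\ge t_0$, $0<t\le\min(n,p)$ and $r=(1,\dots,1)^\top$. Suppose that, on every sign instance, an algorithm returns with probability at least $2/3$ a vector $\widehat\mu$ such that $\|\widehat\mu-\mu\|_\Phi\le\frac12\|\mu\|_\Phi$. Then on some instance the expected number of entries it reads is at least $c\,np$.
\end{theorem}

See Appendix~\ref{app:lower} for the proofs. As an illustration, take $n=p$ and $t=1$. A draw with total variation error $n^{-10}$ then takes $\Ot(n)$ entries, while the mean to relative error $1/2$ takes order $n^2$. The two facts are consistent, because $\mu$ has norm of order one and it takes about $n$ draws to locate it by averaging.

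\section{Application: sparse logistic regression}\label{sec:logistic}

\subsection{Cost of one Gibbs iteration}

With current coefficients $\beta^*$, the Gibbs sampler proceeds as follows.
\begin{enumerate}
\item Update $\tau$ and $\lambda$ given $\beta^*$.
\item Draw $\omega_i\sim\PG(1,x_i^\top\beta^*)$ independently for $i=1,\dots,n$.
\item Draw $\theta$ from \eqref{eq:target} and set $\beta=\tau\Lambda\theta$.
\end{enumerate}
Step 1 does not involve $X$ and consists of $p+1$ univariate draws. Step 2 ordinarily requires the product $X\beta^*$, which Proposition~\ref{prop:noisy} lets us avoid. Let $X_j$ be the $j$th column of $X$, and define the following functions of the state after Step 2:
\begin{equation}\label{eq:sE}
s^*=1+\sum_j\min(1,\tau^2\lambda_j^2\|X_j\|^2),\qquad
E^*=\sum_i\frac{(y_i-\frac12-\omega_ix_i^\top\beta^*)^2}{\omega_i}+\sum_j\frac{\beta_j^{*2}}{\tau^2\lambda_j^2}.
\end{equation}

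\begin{theorem}\label{thm:gibbs}
Suppose the pass over $X$ of Section~\ref{sec:access} has been made. For any $X$, $y$, $\beta^*$, $\tau$, $\lambda$ and $\eps\in(0,1/2)$, Steps 2 and 3 can be simulated jointly to total variation error $\eps$. With probability at least $1-\eps$ this takes $\Ot((n+p+E^*)s^*+s^{*3})$ operations, where $\Ot$ hides powers of $\log\{(n+p+E^*)/\eps\}$.
\end{theorem}

\subsection{Cost at stationarity and role of true sparsity}

Theorem~\ref{thm:gibbs} applies under every global-local prior, but its bound depends on the state of the chain. We now bound that dependence for a horseshoe prior whose global scale corresponds to a prior guess of order one nonzero coefficient.

\begin{theorem}\label{thm:horseshoe}
Let $n,p\ge2$, $1\le s_0\le p$ and $\eps\in(0,1/2)$, and assume the following.
\begin{enumerate}
\item[(i)] The design satisfies $\|X_j\|^2\le n$ for every $j$.
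\item[(ii)] The outcomes follow the logistic model with a coefficient vector $\beta^\circ$ that has at most $s_0$ nonzero entries, each of absolute value at most $np$.
\item[(iii)] Under the prior, the $\lambda_j$ are standard half-Cauchy and $p\sqrt n\,\tau$ is standard exponential, all independently.
\end{enumerate}
Start the Gibbs sampler from a posterior draw. After one pass over $X$, one can simulate $T$ iterations so that, for each $y$, the whole trajectory is within total variation distance $\eps$ of the exact one. With probability at least $1-\eps$ over the data and the simulation, every iteration takes at most
\[
\{(n+p)s_0+s_0^3\}\cdot\mathrm{polylog}(npT/\eps)
\]
operations.
\end{theorem}

See Appendix~\ref{app:logistic} for the proofs. Neither the prior nor the algorithm uses $s_0$, and the correlations among the columns of $X$ are unrestricted.

\section{Discussion}

We have shown that the Gaussian and P\'olya-Gamma updates of a sparse regression Gibbs sampler can be simulated from a small part of the design matrix, provided that $s$ is small and the current coefficients fit the data reasonably. Strong shrinkage does more than cluster the eigenvalues of $\Phi$. It also limits how much the next state of the chain can depend on the design.

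The results have several limitations. They are asymptotic and assume exact arithmetic. The logarithmic factors are large, and we report no implementation. In the sparse clinical design analyzed by Nishimura and Suchard (2023), $\mathrm{nnz}(X)$ is only about $680(n+p)$, and we do not claim a practical gain there. The lower bounds do not cover algorithms that store additional summaries such as $X^\top y$ or $X^\top X$, and they do not address the $s^3$ term. Theorem~\ref{thm:horseshoe} does not cover the burn-in period or diffuse priors on $\tau$, although Theorem~\ref{thm:gibbs} still applies in both cases.

Finally, we simulate the usual Gibbs sampler and inherit its mixing behavior. Updating $\tau$ with $\beta$ integrated out can improve mixing considerably (Johndrow et al., 2020; Chin et al., 2026). We do not know whether that update can be simulated from equally few entries.

\appendix

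\section{Proofs for Section~\ref{sec:sampler}}\label{app:sampler}

We first deduce Theorem~\ref{thm:main} from the three propositions, and then prove them. For a symmetric $W$ satisfying \eqref{eq:W}, put
\[
R=I-\Phi^{1/2}W\Phi^{1/2},\qquad e_k=\Phi^{1/2}(\theta_k-\mu),\qquad \zeta_k=\Phi^{-1/2}(A^\top\eta_k+\delta_k).
\]
The matrix $R$ is symmetric with $\|R\|\le1/2$. Since $A^\top r=\Phi\mu$ and $A^\top A+I=\Phi$, the iteration \eqref{eq:iteration} becomes
\begin{equation}\label{eq:whitened}
e_k=Re_{k+1}+(I-R)\zeta_k,\qquad \mathrm{Cov}(\zeta_k,\zeta_l)=Q_{kl}I_p .
\end{equation}

\subsection{Accuracy and cost of sampler}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the outcome of Step 1 and suppose it succeeded, which has probability at least $1-\eps/4$. Then $3\le K\le C\log\{(n+p+E)/\eps\}$.

Consider the ideal algorithm in which the draws in Step 3 are exact. We can write
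\[
u_k=A\theta_{k+1}-K^{-1/2}\xi_k,\qquad g_k=A^\top w_k+K^{-1/2}\xi_k',
\]
where the $\xi_k$ and $\xi_k'$ are standard Gaussian vectors, independent of one another and of Step 2. Set $\eta_k=\eta_k'+K^{-1/2}\xi_k$ and $\delta_k=\delta_k'+K^{-1/2}\xi_k'$. These two sequences are independent, with covariances $Q\otimes I_n$ and $Q\otimes I_p$. Moreover,
\[
w_k=r-A\theta_{k+1}+\eta_k,\qquad g_k+\delta_k'-\theta_{k+1}=A^\top(r+\eta_k)+\delta_k-\Phi\theta_{k+1}.
\]
The ideal algorithm is thus the iteration \eqref{eq:iteration}. By Proposition~\ref{prop:iteration} and the choice of $K$, its error is at most $\eps/4$. Coupling the $2K$ draws one at a time, we can make the actual and ideal runs agree except with probability $\eps/4$. The total error is therefore less than $\eps$.

To bound the cost, we bound the vectors passed to Proposition~\ref{prop:noisy} in the ideal run. From \eqref{eq:whitened} we have $\|e_k\|\le\|e_K\|+3\max_l\|\zeta_l\|$. By \eqref{eq:loss},
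\[
\|\theta_k\|^2\le\loss(\theta_k)\le2E+18\max_l\|\zeta_l\|^2,\qquad \|w_k\|^2\le2\loss(\theta_{k+1})+2\|\eta_k\|^2 .
\]
Each coordinate of $\zeta_l$ and of $\eta_l$ is centered Gaussian with variance at most $2K$. Except with probability $\eps/4$, all the squared norms above are therefore $\Ot(n+p+E)$. With a further failure probability of at most $\eps/4$, all $2K$ calls obey the cost bound of Proposition~\ref{prop:noisy} with $\sigma^2=1/K$, which is then $\Ot((n+p+E)s)$.

Step 2 costs $O(K^3+K^2(n+p))$, and Proposition~\ref{prop:precond} bounds the cost of constructing $W$ and applying it $K$ times. The failure probabilities for Step 1, the coupling, the norms and the calls sum to at most $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iteration}]
For $v=(v_0,\dots,v_{K-1})$, set $v_K=0$. Then
\[
v^\top Qv=\sum_{j=0}^{K-1}(j+1)(v_j+v_{j+1})^2,\qquad v_k=\sum_{j=k}^{K-1}(-1)^{j-k}(v_j+v_{j+1}).
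\]
The Cauchy--Schwarz inequality gives $v_k^2\le v^\top Qv\,\sum_{j=k}^{K-1}(j+1)^{-1}$. Summing over $k$ gives $\|v\|^2\le K\,v^\top Qv$, which is the first claim.

By \eqref{eq:whitened}, $e_0=R^Ke_K+(I-R)\sum_{k<K}R^k\zeta_k$. This vector is Gaussian, and its mean has squared norm at most $4^{-K}\loss(\theta_K)$. Its covariance is
\[
(I-R)^2\sum_{k,l}Q_{kl}R^{k+l}=(I-R)^2\sum_{m=0}^{2K-2}(m+1)R^m=I-2KR^{2K-1}+(2K-1)R^{2K}.
\]
Each eigenvalue $\nu$ of this matrix satisfies $|\nu-1|\le6K4^{-K}\le1/2$, and hence $\nu-1-\log\nu\le(\nu-1)^2$. The Kullback--Leibler divergence of the law of $e_0$ from $\N(0,I)$ is therefore at most
\[
\tfrac12\{4^{-K}\loss(\theta_K)+p\,(6K4^{-K})^2\}.
\]
Pinsker's inequality and $3K2^{-K}\le2$ give the stated bound.
\end{proof}

\subsection{Noisy products}

We use the following facts from Polson et al.\ (2013). The density of $\PG(1,m)$ is
\begin{equation}\label{eq:pg}
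\cosh(m/2)\,e^{-m^2\omega/2}f_0(\omega),\qquad f_0(\omega)=\sum_{k\ge0}(-1)^k\frac{2k+1}{\sqrt{2\pi\omega^3}}\,e^{-(2k+1)^2/(8\omega)}.
\end{equation}
Its moment generating function is $\Ex e^{u\omega}=\cosh(m/2)/\cosh\{(m^2-2u)^{1/2}/2\}$ for $2u<m^2+\pi^2$, where the square root may be imaginary.

Take $u=\max(1,|m|/2)\ge(1+|m|)/3$. If $|m|\ge2$, then $(m^2-2u)^{1/2}\ge|m|-1$ and the ratio is at most $e^{1/2}$. If $|m|\le2$, the ratio is at most $\cosh(1)/\cos(2^{-1/2})<3$. Markov's inequality gives
\begin{equation}\label{eq:pgtail}
\Pr\{(1+|m|)\,\omega>3q\}\le3e^{-q}\qquad\text{for all } m\in\mathbb{R},\ q>0.
\end{equation}

\begin{lemma}\label{lem:estimator}
For any $h>0$, one can generate a random vector $Y$ with independent coordinates such that $\Ex Y=Av$ and $\Ex\exp\{|Y_i-(Av)_i|/h\}\le6$ for all $i$. The cost is $O((n+p)s+N)$, where $N$ is Poisson with mean at most $n+p+s\|v\|^2/h^2$. The same holds with $A^\top$ in place of $A$.
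\end{lemma}

\begin{proof}
Assume $v\ne0$. For each $i$ and each light $j$, let $N_{ij}$ be independent Poisson variables with means
\[
\rho_{ij}=\frac{\|v\|^2}{h^2}Z_{ij}+\frac{v_j^2}{\|v\|^2}.
\]
Omitting the terms with $\rho_{ij}=0$, define
\[
Y_i=\sum_{j\text{ heavy}}A_{ij}v_j+\sum_{j\text{ light}}\frac{N_{ij}}{\rho_{ij}}A_{ij}v_j .
\]
The $Y_i$ are independent and unbiased. The counts can be generated as the superposition of two Poisson samples of index pairs. The first draws a light $j$ proportionally to $z_j$, and then $i$ by an access. The second draws a light $j$ proportionally to $v_j^2$, and $i$ uniformly. The total size $N$ has mean at most $s\|v\|^2/h^2+n$.

Put $a_j=A_{ij}v_j/(h\rho_{ij})$. The arithmetic-geometric mean inequality gives $\rho_{ij}\ge2|A_{ij}v_j|/h$, so $|a_j|\le1/2$. The first term of $\rho_{ij}$ gives $\sum_j\rho_{ij}a_j^2\le\sum_jv_j^2/\|v\|^2\le1$. Hence, for either sign,
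\[
\Ex\,e^{\pm(Y_i-(Av)_i)/h}=\exp\Big\{\sum_j\rho_{ij}(e^{\pm a_j}-1\mp a_j)\Big\}\le\exp\Big\{\sum_j\rho_{ij}a_j^2\Big\}\le e .
\]
Adding the two bounds proves the claim, since $2e\le6$.

For $A^\top v$, compute the heavy coordinates exactly. For the light ones, use the means $\rho_{ij}=\|v\|^2Z_{ij}/h^2+v_i^2/\|v\|^2$ and sum over $i$. The calculation is the same, and $N$ has mean at most $s\|v\|^2/h^2+p$.
\end{proof}

\begin{lemma}\label{lem:factory}
Let $F_m$ be either $\N(m,\sigma^2)$ or $\PG(1,m)$, with $\sigma=1$ in the latter case. Let $q\ge2$ be an integer and $h=\sigma/(250q^2)$. Suppose we can draw independent copies of a variable $Y$ with unknown mean $m$ and $\Ex e^{|Y-m|/h}\le6$. Then we can draw from a distribution within total variation distance $Ce^{-q}$ of $F_m$. Except with probability $2e^{-q}$, this uses at most $61q$ copies and $O(q)$ operations.
\end{lemma}

\begin{proof}
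By rescaling, assume $\sigma=1$. Use one copy as a pilot estimate $\widehat m$, and condition on it. For a real $x$ and fresh copies $Y,Y'$, put $D=Y-\widehat m$, $D'=Y'-\widehat m$ and
\[
U=(x-\widehat m)D\ \ \text{(Gaussian case)},\qquad U=-x(\widehat mD+DD'/2)\ \ \text{(P\'olya-Gamma case)}.
\]
In both cases $\ell(x)=\Ex U$ equals $\log(dF_m/dF_{\widehat m})(x)$ up to an additive constant; for the second case see \eqref{eq:pg}. Let $\bar U$ be $U$ clipped to $[-1,1]$, and let $\bar\ell(x)=\Ex\bar U$.

Repeat the following until acceptance. Draw $x\sim F_{\widehat m}$, draw $J\sim\mathrm{Poisson}(2)$ and independent copies $\bar U_1,\dots,\bar U_J$, and accept $x$ with probability $\prod_{l\le J}(1+\bar U_l)/2$. Given $x$, the acceptance probability is $e^{\bar\ell(x)-1}\in[e^{-2},1]$. The output thus has the law $\bar F\propto e^{\bar\ell}F_{\widehat m}$.

More than $8q$ rounds are needed with probability at most $(1-e^{-2})^{8q}\le e^{-q}$. The sum of $J$ over $8q$ rounds is $\mathrm{Poisson}(16q)$, and it exceeds $30q$ with probability at most $e^{-q}$. This proves the cost bound.

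We turn to the accuracy. Except with probability $6e^{-q}$, the pilot satisfies $|\widehat m-m|\le hq\le1$. Fix such a pilot. Since $\Ex|Y-m|^q\le6\,q!\,h^q$, the $L^q$ norm of $D$ is at most $7hq$. Let
\[
G=\{x:|x-\widehat m|\le6q\}\quad\text{or}\quad G=\{x>0:(1+|\widehat m|)x\le6q\}
\]
in the two cases. Both $F_m$ and $F_{\widehat m}$ give $G^c$ probability at most $3e^{-q}$. In the second case this follows from \eqref{eq:pgtail} and $1+|\widehat m|\le2(1+|m|)$. Consequently $\bar F(G^c)\le3e^{2-q}$.

For $x\in G$ we have $|U|\le6q(|D|+|D||D'|)$. By independence, the $L^q$ norm of $U$ is at most $6q\cdot14hq=84/250<e^{-1}$. Thus
\[
|\ell(x)-\bar\ell(x)|\le\Ex(|U|-1)_+\le\Ex|U|^q\le e^{-q}\qquad\text{for }x\in G.
\]
Conditioned on $G$, the laws $\bar F$ and $F_m$ therefore have a density ratio between $\exp(-2e^{-q})$ and $\exp(2e^{-q})$. Together with the bounds on $G^c$ and on the pilot, this proves the lemma.
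\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noisy}]
Take $q=\lceil\log\{C(n+p)/\eps\}\rceil$ and $h=\sigma/(250q^2)$. Generate independent copies of the vector $Y$ of Lemma~\ref{lem:estimator} as they are needed. For each $i$, run the procedure of Lemma~\ref{lem:factory} on the $i$th coordinates of the successive copies. These procedures are independent, so their joint output is within $C(n+p)e^{-q}$ of the required product distribution.

Except with probability $2(n+p)e^{-q}$, at most $61q$ vectors are needed. A Poisson variable with mean $b$ exceeds $2b+q$ with probability at most $e^{-q}$. Applying this to the total sample size of the first $61q$ vectors gives the cost bound.
\end{proof}

\subsection{Preconditioner}

Write $M\approx_bM'$ if $e^{-b}M'\preceq M\preceq e^bM'$. Set $a=1/100$ and $q=\lceil\log\{C(n+p)/\eps\}\rceil$. We use two published results.

\emph{Matrix Bernstein inequality} (Tropp, 2015, Theorem 6.1.1). Let $Y_l$ be independent, centered $d_1\times d_2$ random matrices with $\|Y_l\|\le b$. If $\|\sum\Ex Y_lY_l^\top\|\le v$ and $\|\sum\Ex Y_l^\top Y_l\|\le v$, then
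\[
\Pr\Big(\big\|\textstyle\sum Y_l\big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2v+2bx/3)\}.
\]

\emph{Sparse subspace embedding} (Cohen, 2016). For $k\le p$ there is a random sign matrix $\Pi$, suitably scaled, with $O(kq)$ rows and $O(q)$ nonzero entries per column, with the following property. For any fixed $F$ with $k$ columns, $(\Pi F)^\top(\Pi F)\approx_aF^\top F$ with probability at least $1-e^{-q}$.

\begin{lemma}\label{lem:flip}
Suppose that $\|G\|^2\le b$ and that $V$ is symmetric with $V\approx_{1/4}(I+GG^\top)^{-1}$. Then there is a symmetric $V'\approx_a(I+G^\top G)^{-1}$ that can be applied with $O(\log(2+b))$ applications of $V$, $G$ and $G^\top$.
\end{lemma}

\begin{proof}
Let $M=I+GG^\top$, $V_m=\sum_{l<m}(I-VM)^lV$ and $V'=I-G^\top V_mG$. Then
\[
M^{1/2}V_mM^{1/2}=I-(I-M^{1/2}VM^{1/2})^m,
\]
which is symmetric and within $2^{-m}$ of $I$ in norm. We have $(I+G^\top G)^{-1}=I-G^\top M^{-1}G$ and $\|M^{-1/2}G\|\le1$. Hence $\|V'-(I+G^\top G)^{-1}\|\le2^{-m}$. Since $(I+G^\top G)^{-1}\succeq(1+b)^{-1}I$, it suffices to take $m=\lceil\log_2\{200(1+b)\}\rceil$.
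\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:precond}]
Order the columns so that $A=[H,B]$, with $H$ heavy and $B$ light, and split $\theta=(\theta_H,\theta_B)$ accordingly. Note that $\|B\|^2\le s$. Each random approximation below fails with probability $O((n+p)e^{-q})$, and we work on the event that none fails. If $H$ is empty or $B=0$, the corresponding steps are skipped.

\emph{Step 1: rescaling the heavy columns.} Let $F$ be $H$ stacked on top of an identity matrix. Compute the Cholesky factorization $L^\top L=(\Pi F)^\top(\Pi F)$, at a cost $\Ot(ns+s^3)$. The singular values of $U=FL^{-1}$ lie in $[1/2,2]$. We keep $U$ in this factored form, so that it can be applied in $O(ns+s^2)$ operations. With $\alpha=100\sqrt s$, define
\[
A'=\left[\,\alpha U,\ \begin{pmatrix}B\\0\end{pmatrix}\right],\qquad D=\mathrm{diag}(\alpha L^{-1},I).
\]
Then $\|A'\|^2=O(s)$. For $\theta'=(\phi,\theta_B)$ and $\theta=D\theta'$, we have $A'\theta'=(A\theta,\theta_H)$, and so $\|\theta\|_\Phi^2=\|A'\theta'\|^2+\|\theta_B\|^2$. Also
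\[
\|\phi\|\le2\|U\phi\|\le2\alpha^{-1}\big(\|A'\theta'\|+\sqrt s\,\|\theta_B\|\big),
\]
which gives $\|\phi\|^2\le8s\alpha^{-2}\|\theta\|_\Phi^2\le a\|\theta\|_\Phi^2$. Hence
\begin{equation}\label{eq:step1}
I+A'^\top A'\approx_aD^\top\Phi D .
\end{equation}

\emph{Step 2: sampling columns.} Keep each light column of $A'$ independently with probability $\pi_j=\min(1,Cqz_j)$, and multiply it by $\pi_j^{-1/2}$. Let $G_1$ consist of $\alpha U$ and the kept columns. By the Chernoff bound it has $O(qs)$ columns.

Put $M=I+A'A'^\top$. The matrix $M^{-1/2}(G_1G_1^\top-A'A'^\top)M^{-1/2}$ is a sum of independent centered terms, one for each $j$ with $0<\pi_j<1$. Each term has norm at most $z_j/\pi_j=1/(Cq)$. The sum of their second moments is at most $(Cq)^{-1}M^{-1/2}A'A'^\top M^{-1/2}\preceq(Cq)^{-1}I$. For $C$ large, the matrix Bernstein inequality gives
\begin{equation}\label{eq:step2}
I+G_1G_1^\top\approx_aI+A'A'^\top .
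\end{equation}

\emph{Step 3: sampling entries.} Let $\rho$ be the equal mixture of the uniform distribution on the entries of $B$ and the distribution proportional to $Z_{ij}$ on those entries. Then
\[
\rho_{ij}\ge\frac{B_{ij}^2}{2s}+\frac1{2np}\ge\frac{|B_{ij}|}{\sqrt{nps}} .
\]
Draw $(i,j)\sim\rho$, and let $Y$ have the entry $B_{ij}/\rho_{ij}$ in position $(i,j)$ and zeros elsewhere. Then $\Ex Y=B$, $\|Y\|\le\sqrt{nps}$, $\Ex YY^\top\preceq2spI$ and $\Ex Y^\top Y\preceq2snI$. By the matrix Bernstein inequality, the average $\widetilde B$ of $\lceil Cq(n+p)s\rceil$ independent copies satisfies $\|\widetilde B-B\|\le a/4$.

Let $G_2$ be $A'$ with $B$ replaced by $\widetilde B$. For every $v$, the norms of the stacked vectors $(v,G_2v)$ and $(v,A'v)$ differ by at most $a\|v\|/4$. The same is true for the transposes. Thus
\begin{equation}\label{eq:step3}
I+G_2^\top G_2\approx_aI+A'^\top A',\qquad I+G_2G_2^\top\approx_aI+A'A'^\top .
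\end{equation}
By the same argument, $2\{\|r-H\theta_H-\widetilde B\theta_B\|^2+\|\theta\|^2\}$ lies in $[\loss(\theta),4\loss(\theta)]$, which provides the required estimate.

\emph{Step 4: assembling $W$.} Both $G_1$ and $G_2$ have squared norm $O(s)$. They and their transposes can be applied in $\Ot((n+p)s)$ operations without further accesses. With a new embedding $\Pi'$, compute
\[
V_0=\{I+(\Pi'G_1)^\top(\Pi'G_1)\}^{-1}\approx_a(I+G_1^\top G_1)^{-1}.
\]
This costs $\Ot((n+p)s+s^3)$ when $\Pi'U$ is formed as $(\Pi'F)L^{-1}$.

Lemma~\ref{lem:flip} with $G=G_1^\top$ turns $V_0$ into $V_1\approx_a(I+G_1G_1^\top)^{-1}$. By \eqref{eq:step2} and \eqref{eq:step3}, $V_1\approx_{3a}(I+G_2G_2^\top)^{-1}$. Lemma~\ref{lem:flip} with $G=G_2$ then turns $V_1$ into $V_2\approx_a(I+G_2^\top G_2)^{-1}$. By \eqref{eq:step3} and \eqref{eq:step1}, the operator $W=DV_2D^\top$ satisfies $W\approx_{3a}\Phi^{-1}$, which implies \eqref{eq:W}. One application of $W$ consists of $O(\log^2(2+s))$ applications of $V_0$, $G_1$, $G_2$, $D$ and their transposes.
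\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We draw the instance at random and bound the expected number $M$ of distinct entries read. The \emph{transcript} of an algorithm consists of its internal randomness and the entries it has read. If the entries are independent uniform signs, the unread ones remain so given the transcript. Throughout, $t_0$ is a sufficiently large constant.

\begin{lemma}\label{lem:reads}
Let $X$ be uniform on $\{-1,1\}^{n\times p}$ and let $g=X^\top\mathbf 1$. If an algorithm reads $M$ entries and returns $u$ with $\|u\|\le1$, then $\Ex(g^\top u)^2\le\Ex M+n$.
\end{lemma}

\begin{proof}
Write $g=g'+g''$, where $g'$ sums the entries read and $g''$ the rest. Given the transcript, $g''^\top u$ has mean zero and variance at most $n$. Hence $\Ex(g^\top u)^2\le\Ex\|g'\|^2+n$. Each new read adds a uniform sign to one coordinate of $g'$, and so increases $\|g'\|^2$ by one in conditional expectation. There are at most $np$ new reads, so optional stopping gives $\Ex\|g'\|^2=\Ex M$.
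\end{proof}

For such an $X$, we have $\|X\|\le C(\sqrt n+\sqrt p)$ with probability at least $0.99$ (Vershynin, 2018, Theorem 4.4.5). Also, $\|g\|^2$ has mean $np$ and variance at most $2n^2p$. Since $t\le\min(n,p)$, it follows that with probability at least $0.95$,
\begin{equation}\label{eq:good}
I\preceq\Phi\preceq C_1I\quad\text{and}\quad np/2\le\|g\|^2\le2np,
\end{equation}
where $C_1$ is an absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $E\ge n$, it suffices to prove the two bounds $c\min(np,Et)$ and $c\,pt$.

\emph{First bound.} Let $X$ be uniform and let $r=\rho\mathbf 1$, where $\rho^2=\min(E/n,p/t)\ge1$. Then $\mu=\gamma\rho\,\Phi^{-1}g$. On the event \eqref{eq:good},
\[
g^\top\mu\ge\rho\sqrt{t/2}\,\|g\|/C_1,\qquad \|\mu\|\le\rho\sqrt{2t}\le\sqrt{2p}.
\]
An exact draw $\theta$ has covariance at most $I$. By Markov's inequality, with probability at least $0.95$ it satisfies both $|g^\top(\theta-\mu)|\le7\|g\|$ and $\|\theta-\mu\|\le7\sqrt p$. For $t\ge t_0$ we conclude that
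\[
(g^\top\theta)^2/\|\theta\|^2\ge c\rho^2nt
\]
with probability at least $0.9$. The output of the algorithm satisfies the same inequality with probability at least $0.4$. Lemma~\ref{lem:reads} gives $\Ex M\ge0.4c\rho^2nt-n$. For $t\ge t_0$, this is at least a constant times $\rho^2nt=\min(Et,np)$.

\emph{Second bound.} Let $r=0$ and $k=\lfloor10^{-7}t\rfloor$. Let $\Xi$ be uniform on $\{-1,1\}^{k\times p}$, and form $X$ by repeating the rows of $\Xi$ cyclically. Each read reveals at most one entry of $\Xi$. Every row of $\Xi$ occurs at least $n/(2k)$ times, so
\[
\Phi\succeq I+\frac{10^7}{2p}\,\Xi^\top\Xi .
\]
An exact draw $\theta$ therefore satisfies $\Ex\|\Xi\theta\|^2=\Ex\,\mathrm{tr}(\Xi\Phi^{-1}\Xi^\top)\le2\cdot10^{-7}kp$.

Write $\theta=\Phi^{-1/2}\xi$ with $\xi$ standard Gaussian. The matrix $I-\Phi^{-1/2}$ has rank at most $k$ and norm at most one, so $\Ex\|\theta-\xi\|^2\le k\le10^{-7}p$. With probability at least $0.99$, at most $p/4$ coordinates of $\theta-\xi$ then exceed $1/4$ in absolute value. Since $\Pr(|\xi_j|\ge1/2)>0.6$, with probability at least $0.99$ at least $p/2$ coordinates have $|\xi_j|\ge1/2$. An exact draw thus satisfies, with probability at least $0.9$,
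\begin{equation}\label{eq:event}
\|\Xi\theta\|^2\le4\cdot10^{-6}kp\qquad\text{and}\qquad\#\{j:|\theta_j|\ge1/4\}\ge p/4 .
\end{equation}
The output of the algorithm satisfies \eqref{eq:event} with probability at least $0.4$.

Now fix a transcript with $M\le kp/16$ whose output $\theta$ meets the second condition in \eqref{eq:event}. At least $k/2$ rows of $\Xi$ have at most $p/8$ revealed entries. For each such row, $(\Xi\theta)_i$ is a constant plus a weighted sum $S_i$ of independent signs, with variance at least $p/128$. The $S_i$ are independent and symmetric, and $\Ex S_i^4\le3(\Ex S_i^2)^2$. The Paley--Zygmund inequality gives $\Pr(S_i^2\ge p/256)\ge1/12$, and symmetry gives $\Pr\{(\Xi\theta)_i^2\ge p/256\}\ge1/24$.

As $k$ is large, with conditional probability at least $0.9$ this happens in at least $k/100$ rows. In that case $\|\Xi\theta\|^2\ge kp/25600$, which violates \eqref{eq:event}. The probability that \eqref{eq:event} holds and $M\le kp/16$ is thus at most $0.1$. Hence $\Pr(M>kp/16)\ge0.3$, and $\Ex M\ge c\,pt$.
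\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $X$ be uniform, so that $\Phi\mu=\gamma g$. With probability at least $0.6$, the event \eqref{eq:good} holds and the algorithm succeeds. In that case
\[
\gamma\,g^\top\widehat\mu=\mu^\top\Phi\widehat\mu\ge\tfrac12\|\mu\|_\Phi^2,\qquad\|\widehat\mu\|\le\|\widehat\mu\|_\Phi\le\tfrac32\|\mu\|_\Phi .
\]
The unit vector $u=\widehat\mu/\|\widehat\mu\|$ then satisfies $(g^\top u)^2\ge g^\top\Phi^{-1}g/9\ge np/(18C_1)$. Lemma~\ref{lem:reads} gives $\Ex M\ge np/(30C_1)-n$, which is at least $c\,np$ for $p\ge t_0$.
\end{proof}

\section{Proofs for Section~\ref{sec:logistic}}\label{app:logistic}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
Let $\theta^*=(\tau\Lambda)^{-1}\beta^*$, so that $X\beta^*=(\tau X\Lambda)\theta^*$ and $\|\theta^*\|^2\le E^*$. The matrix $\tau X\Lambda$ has the envelope $\tau^2\lambda_j^2x_{ij}^2$, for which \eqref{eq:s} equals $s^*$. Proposition~\ref{prop:noisy} carries out Step 2 at a cost $\Ot((n+p+E^*)s^*)$.

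For Step 3, apply Theorem~\ref{thm:main} with the envelope \eqref{eq:envelope} and $\theta_{\rm init}=\theta^*$. Then $E=E^*$ and $s\le\max(1,\omega_{\max})\,s^*$. By \eqref{eq:pgtail}, exact draws satisfy $\omega_{\max}\le3\log(12n/\eps)$ except with probability $\eps/4$. Running both steps with tolerance $\eps/4$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horseshoe}]
Run each iteration by Theorem~\ref{thm:gibbs} with tolerance $\eps/(4T)$. The simulated and exact trajectories can be coupled to agree except with probability $\eps/4$. All the cost bounds hold except with probability $\eps/4$.

In the exact chain, the state $(\beta^*,\tau,\lambda,\omega)$ after each Step 2 has the joint posterior distribution. Apply Lemma~\ref{lem:stationary} below with $q=\log(CT/\eps)$, and take a union bound over the iterations. Except with probability $\eps/2$, every iteration has $s^*=\Ot(s_0)$ and $E^*=\Ot(n+p)$, where we use $s_0\le p$.
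\end{proof}

\begin{lemma}\label{lem:stationary}
Under assumptions (i)--(iii), draw $y$ from the true model and then $(\beta^*,\tau,\lambda,\omega)$ from the posterior. For $q\ge1$, except with probability $Ce^{-q}$,
\[
s^*\le C\{s_0\log(np)+q\},\qquad E^*\le C\{n+p+s_0\log(np)+q\}.
\]
\end{lemma}

\begin{proof}
Write $\beta$ for $\beta^*$ and put $t=p\sqrt n\,\tau$. Let $f(y\mid\beta)$ be the likelihood and $m(y)$ its prior average. We transfer exponential moments from the prior to the posterior through a lower bound on $m(y)$, as in Ghosal et al.\ (2000).

\emph{Step 1: prior mass near the truth.} Let $S$ be the support of $\beta^\circ$. The event $t\in[1/2,1]$ has prior probability at least $1/5$; fix such a $t$. Given $\lambda$, the vector $\sum_{j\notin S}\beta_jX_j$ has expected squared norm at most $\sum_{j\notin S}\lambda_j^2/p^2$. We have $\Pr(\max_j\lambda_j>4p)\le1/6$ and $\Ex[\lambda_j^2;\lambda_j\le4p]\le3p$. By Markov's inequality, the norm of this vector is at most $3$ with probability at least $1/2$.

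For $j\in S$, the event $\tau\lambda_j\in[np,2np]$ has probability at least $\tau/(8np)$. On that event, the density of $\beta_j$ is at least $c/(np)$ throughout $[-np-1,np+1]$. Thus $|\beta_j-\beta_j^\circ|\le1/(s_0\sqrt n)$ with probability at least $(np)^{-C}$. The coordinates are independent given $t$, so the set
\[
\mathcal B=\{\beta:\|X(\beta-\beta^\circ)\|\le4\}
\]
has prior probability at least $(np)^{-Cs_0}$.

\emph{Step 2: change of measure.} The second derivative of $\log(1+e^x)$ is at most $1/4$, so
\[
\log\frac{f(y\mid\beta)}{f(y\mid\beta^\circ)}\ge(y-\Ex y)^\top X(\beta-\beta^\circ)-\tfrac18\|X(\beta-\beta^\circ)\|^2 .
\]
Let $v$ be the prior mean of $X(\beta-\beta^\circ)$ given $\mathcal B$. It is a nonrandom vector of norm at most $4$. Jensen's inequality gives
\[
\log\{m(y)/f(y\mid\beta^\circ)\}\ge-Cs_0\log(np)+(y-\Ex y)^\top v-2 .
\]
Put $\Delta=C\{s_0\log(np)+q\}$. By Hoeffding's inequality, the event $\mathcal G=\{m(y)\ge e^{-\Delta}f(y\mid\beta^\circ)\}$ has probability at least $1-e^{-q}$.

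Let $\Ex_{\rm mod}$ denote expectation when $(\tau,\lambda,\beta)$ is drawn from the prior, and $y$ and $\omega$ are then drawn independently given $\beta$. This law differs from the one in the lemma only in the marginal of $y$, which is $m(y)$ instead of $f(y\mid\beta^\circ)$. For every nonnegative function $\Psi$ of $(y,\beta,\tau,\lambda,\omega)$, therefore,
\begin{equation}\label{eq:transfer}
\Ex[\Psi;\mathcal G]\le e^{\Delta}\,\Ex_{\rm mod}\Psi .
\end{equation}

\emph{Step 3: exponential moment of $s^*$.} A half-Cauchy variable $\lambda$ satisfies $\Ex\min(1,u^2\lambda^2)\le2u$ for $u\ge0$. Also $\tau\|X_j\|\le t/p$. Given $t$, the quantity $s^*-1$ is thus a sum of independent $[0,1]$-valued variables with total mean at most $2t$. It follows that
\begin{equation}\label{eq:smoment}
\Ex_{\rm mod}\,e^{(s^*-1)/8}\le\Ex\exp\{2(e^{1/8}-1)t\}\le\Ex\,e^{t/3}=3/2 .
\end{equation}

\emph{Step 4: exponential moment of $E^*$.} Jacobi's identity states that
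\[
\sum_{k\ge0}(-1)^k(2k+1)x^{k(k+1)/2}=\prod_{k\ge1}(1-x^k)^3\qquad\text{for }|x|<1.
\]
Applied to \eqref{eq:pg} with $x=e^{-1/\omega}$, it gives $f_0(\omega)\le(2\pi\omega^3)^{-1/2}e^{-1/(8\omega)}$.

Fix $i$, and write $\psi=x_i^\top\beta$, $\kappa=y_i-1/2$ and $d(\omega)=(\kappa-\omega\psi)^2/\omega$. Given $\beta$, the joint density of $(y_i,\omega_i)$ is
\[
\tfrac12e^{\kappa\psi-\omega\psi^2/2}f_0(\omega)=\tfrac12e^{-d(\omega)/2}e^{1/(8\omega)}f_0(\omega)\le\tfrac12(2\pi\omega^3)^{-1/2}e^{-d(\omega)/2}.
\]
The function $2^{-1/2}|\kappa|(2\pi\omega^3)^{-1/2}e^{-d(\omega)/4}$ is the density of the first passage time to level $\kappa/\sqrt2$ of a Brownian motion with drift $\psi/\sqrt2$. Its integral is therefore at most one. As $|\kappa|=1/2$, each of the two values of $y_i$ contributes at most $\sqrt2$ to $\Ex_{\rm mod}[e^{d(\omega_i)/4}\mid\beta]$. The pairs $(y_i,\omega_i)$ are independent given $\beta$, and the variables $\beta_j/(\tau\lambda_j)$ are independent standard Gaussians under the prior. Hence
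\begin{equation}\label{eq:Emoment}
\Ex_{\rm mod}\,e^{E^*/4}\le2^{3n/2}\,2^{p/2}.
\end{equation}
The lemma follows from \eqref{eq:transfer}, \eqref{eq:smoment}, \eqref{eq:Emoment} and Markov's inequality.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Achlioptas, D. and McSherry, F. (2007). Fast computation of low-rank matrix approximations. \emph{Journal of the ACM} 54.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{Journal of the Royal Statistical Society B} 68.

Bhattacharya, A., Chakraborty, A. and Mallick, B. K. (2016). Fast sampling with Gaussian scale mixture priors in high-dimensional regression. \emph{Biometrika} 103.

Biswas, N., Mackey, L. and Meng, X.-L. (2022). Scalable spike-and-slab. \emph{ICML}.

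Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97.

Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026b). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026c). High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.

Chen, T., Fox, E. B. and Guestrin, C. (2014). Stochastic gradient Hamiltonian Monte Carlo. \emph{ICML}.

Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.

Chin, A., Ding, X. and Nishimura, A. (2026). Spectral collapsed Gibbs sampler for Bayesian sparse regression. arXiv:2605.05528.

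Clarkson, K. L., Hazan, E. and Woodruff, D. P. (2012). Sublinear optimization for machine learning. \emph{Journal of the ACM} 59.

Cohen, M. B. (2016). Nearly tight oblivious subspace embeddings by trace inequalities. \emph{SODA}.

Cohen, M. B., Musco, C. and Musco, C. (2017). Input sparsity time low-rank approximation via ridge leverage score sampling. \emph{SODA}.

Cornish, R., Vanetti, P., Bouchard-C\^ot\'e, A., Deligiannidis, G. and Doucet, A. (2019). Scalable Metropolis--Hastings for exact Bayesian inference with large datasets. \emph{ICML}.

Derezi\'nski, M., Musco, C. and Yang, J. (2024). Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. arXiv:2405.05865.

Frieze, A., Kannan, R. and Vempala, S. (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{Journal of the ACM} 51.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics} 28.

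Gily\'en, A., Song, Z. and Tang, E. (2022). An improved quantum-inspired algorithm for linear regression. \emph{Quantum} 6.

Johndrow, J., Orenstein, P. and Bhattacharya, A. (2020). Scalable approximate MCMC algorithms for the horseshoe prior. \emph{Journal of Machine Learning Research} 21.

Leimkuhler, B. and Matthews, C. (2013). Rational construction of stochastic numerical methods for molecular sampling. \emph{Applied Mathematics Research eXpress}.

Narisetty, N. N., Shen, J. and He, X. (2019). Skinny Gibbs: a consistent and scalable Gibbs sampler for model selection. \emph{Journal of the American Statistical Association} 114.

Nishimura, A. and Suchard, M. A. (2023). Prior-preconditioned conjugate gradient method for accelerated Gibbs sampling in ``large $n$, large $p$'' Bayesian sparse regression. \emph{Journal of the American Statistical Association} 118. arXiv:1810.12437.

Pandolfi, A., Papaspiliopoulos, O. and Zanella, G. (2024). Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729.

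Papandreou, G. and Yuille, A. L. (2010). Gaussian sampling by local perturbations. \emph{NeurIPS}.

Piironen, J. and Vehtari, A. (2017). Sparsity information and regularization in the horseshoe and other shrinkage priors. \emph{Electronic Journal of Statistics} 11.

Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using P\'olya-Gamma latent variables. \emph{Journal of the American Statistical Association} 108.

Rokhlin, V. and Tygert, M. (2008). A fast randomized algorithm for overdetermined linear least-squares regression. \emph{Proceedings of the National Academy of Sciences} 105.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning} 8.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zhang, R. and De Sa, C. (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. \emph{NeurIPS}.

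Zhou, H. and Suzuki, T. (2026). On complexity of Gaussian sampling. arXiv:2610.20492.
}

\end{document}
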